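# A Short Proof of the Approximation Theorem for Time-Frequency Shift Equivariant Maps

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a two-paragraph proof of D. G. Lee's theorem that shallow neural networks built from time-frequency shifts approximate the continuous maps equivariant under $\Lambda_s=\langle(1,s)\rangle\subset\mathbb Z_N\times\mathbb Z_N$. The approximation error is itself equivariant, so it is small as soon as one of its coordinates is small. No frames, lifting transform, commutant computation or auxiliary theorem on convolutional networks is needed. The published statement omits a parity condition and identifies two different notions of equivariance. We prove each of its assertions in every case where it is true, give counterexamples in the other cases, and obtain corrected versions for all $N$ and $s$. We also give a short proof of Lee's correspondence between equivariant maps and phase-homogeneous functions.

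**Keywords:** neural networks; equivariance; time-frequency shifts; universal approximation

**MSC:** 68T07; 42C15; 41A30

## 1. Introduction

When a learning problem has a symmetry, it is natural to use networks that have the same symmetry, as in convolutional networks and their group analogues [1]. A map $F$, not necessarily linear, is *equivariant* under a family of linear operators if $F\circ U=U\circ F$ for every $U$ in the family. A basic question is whether an equivariant architecture can approximate every continuous equivariant map.

Two methods are well established. Yarotsky [2] averages an ordinary network over the group, and Ravanbakhsh [3] applies this to networks with a regular hidden layer. Petersen and Voigtlaender [4] instead control a translation equivariant map through a single output coordinate. Kumagai and Sannai [5] and Sannai et al. [6] develop this reduction for general actions on the index set. For real matrices that both permute and rescale coordinates, the matching conditions on the activation function were studied by Wood and Shawe-Taylor [7] and Pacini et al. [8].

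Lee [9] considered the question for time-frequency shifts. Regard vectors in $\mathbb C^N$ as $N$-periodic sequences, and put $\omega=e^{2\pi i/N}$ and $\omega_0=e^{\pi i/N}$. For integers $k,\ell$, let

$$(\pi(k,\ell)x)_n=\omega^{\ell n}x_{n-k},\qquad \rho(k,\ell)=\omega_0^{-k\ell}\pi(k,\ell).$$

Given a subgroup $\Lambda\subset\mathbb Z_N\times\mathbb Z_N$, a map $F:\mathbb C^N\to\mathbb C^N$ is *$\Lambda$-equivariant* if it commutes with $\pi(\lambda)$ for all $\lambda\in\Lambda$. Lee's first result describes these maps by scalar functions.

**Theorem 1** (Lee; see Theorem 3 below). *If the vectors $\pi(\lambda)g$, $\lambda\in\Lambda$, span $\mathbb C^N$, then $F\mapsto\langle F(\cdot),g\rangle$ is an injection from the $\Lambda$-equivariant maps into the phase-homogeneous functions defined in Section 2.2. It is a bijection if $|\Lambda|=N$.*

The approximation theorem concerns $\Lambda_s=\langle(1,s)\rangle$. Write $\pi_k=\pi(k,ks)$ and $\rho_k=\rho(k,ks)$. As in the computations of [9], the integer $ks$ is not reduced modulo $N$. A map is *$(\rho,\Lambda_s)$-equivariant* if it commutes with every $\rho_k$.

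Let $\sigma:\mathbb C\to\mathbb C$ act on vectors entrywise. It is *shallow universal* if every continuous function $\mathbb C^N\to\mathbb C$ can be approximated by scalar networks $\sum_jc_j\sigma(w_j^Tx+b_j)$. Approximation always means uniform approximation on compact sets. For a bias vector $u\in\mathbb C^N$, let $\mathcal N(u)$ be the set of all networks

$$\Psi(x)=\sum_{j=1}^Jc_j\,\sigma(A_jx+b_ju),\qquad b_j,c_j\in\mathbb C,\quad A_j\in\mathcal A:=\operatorname{span}\{\pi_k\}=\operatorname{span}\{\rho_k\}.$$

**Theorem 2** (see Theorems 4 and 5 below). *Let $\sigma$ be shallow universal with $\sigma(\omega_0t)=\omega_0\sigma(t)$ for all $t\in\mathbb C$, and let $v_n=\omega_0^{sn^2}$.*

*(i) If $Ns$ is even, then $v\in\mathbb C^N$ is fixed by every $\rho_k$. The networks in $\mathcal N(v)$ are $(\rho,\Lambda_s)$-equivariant and approximate every continuous $(\rho,\Lambda_s)$-equivariant map.*

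*(ii) If $Ns$ is odd, every continuous $(\rho,\Lambda_s)$-equivariant map is approximated by $(\rho,\Lambda_s)$-equivariant networks in $\mathcal N(u)$, where $u_n=(-1)^nv_n$.*

*(iii) For all $N$ and $s$, every continuous $\Lambda_s$-equivariant map is approximated by $\Lambda_s$-equivariant networks in $\mathcal N(\mathbf 1)$, where $\mathbf 1=(1,\dots,1)$. This part needs no phase condition on $\sigma$.*

Part (i) is Lee's theorem. Theorems 2 and 5 of [9] state it for every $0\le s<N$ and for both notions of equivariance, always with a bias vector fixed by the $\rho_k$. In that generality it is false. The exact range of each assertion is as follows (see Appendix A).

| Assertion about the networks in [9] | Holds exactly when |
|---|---|
| They are all $(\rho,\Lambda_s)$-equivariant | always |
| They approximate all continuous $(\rho,\Lambda_s)$-equivariant maps | $Ns$ is even |
| They approximate all continuous $\Lambda_s$-equivariant maps | $\omega_0^s$ has odd order |
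| They are all $\Lambda_s$-equivariant | $s=0$ or the bias vector is $0$ |

The proof of (i) yields all the true cases, and (ii) and (iii) replace the false ones.

To our knowledge, the only earlier proof of (i) is that of [9]. It lifts $F$ to $\mathbb C^{\Lambda_s}$ through frame operators, proves a separate approximation lemma for convolutional networks, and transports the resulting network back. It then identifies the weights by computing a commutant in two ways, through circulant matrices and through the adjoint subgroup.

We remove these steps by applying the one-coordinate argument directly to the error $F-\Psi$. That argument is the one used by Petersen and Voigtlaender [4] (Section 4.1), and for $s=0$ our proof reduces to theirs. The vector $v$ already occurs in [9]. Our observation is that the argument only involves the moduli of the coordinates, so it works for time-frequency shifts as they stand.

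### Organization of the Paper

Section 2 proves Theorem 1. Section 3 proves Theorem 2; the proof of part (i), in Section 3.1, is independent of Section 2. Section 4 contains concluding remarks, and Appendix A justifies the table.

## 2. Time-Frequency Shift Equivariant Maps

### 2.1. Time-Frequency Shift Operators

The operators $\pi(k,\ell)$ are unitary, and their definition gives

$$\pi(k,\ell)\pi(k',\ell')=\omega^{-k\ell'}\pi(k+k',\ell+\ell'). \tag{1}$$

Let $Z$ be the group generated by the numbers $\omega^{k\ell'}$ with $(k,\ell),(k',\ell')\in\Lambda$. By (1), the group generated by $\pi(\Lambda)$ is

$$G=\{z\pi(\lambda):z\in Z,\ \lambda\in\Lambda\}.$$

Hence a map is $\Lambda$-equivariant if and only if it commutes with all of $G$.

### 2.2. $\Lambda$-Equivariant Maps

Call $h:\mathbb C^N\to\mathbb C$ *phase homogeneous* if $h(zx)=zh(x)$ for all $z\in Z$ and $x\in\mathbb C^N$. This is the $\Omega_\Lambda$-phase homogeneity of [9]. Inner products are linear in the first variable.

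**Theorem 3.** *Suppose that the vectors $\pi(\lambda)g$, $\lambda\in\Lambda$, span $\mathbb C^N$. Then $F\mapsto F_g:=\langle F(\cdot),g\rangle$ is an injection from the $\Lambda$-equivariant maps into the phase-homogeneous functions, and a bijection if $|\Lambda|=N$. If $\tilde g$ is a dual window, that is, $y=\sum_{\lambda\in\Lambda}\langle y,\pi(\lambda)g\rangle\pi(\lambda)\tilde g$ for all $y$, then every $\Lambda$-equivariant $F$ satisfies*

$$F(x)=\sum_{(k,\ell)\in\Lambda}\omega^{-k\ell}F_g(\pi(-k,-\ell)x)\,\pi(k,\ell)\tilde g.$$

**Proof.** If $F$ commutes with $G$, then $h=F_g$ is phase homogeneous and

$$\langle F(x),Ug\rangle=h(U^{-1}x),\qquad U\in G. \tag{2}$$

Injectivity follows. So does the formula, because $\pi(k,\ell)^{-1}=\omega^{-k\ell}\pi(-k,-\ell)$ and $\omega^{-k\ell}\in Z$.

If $|\Lambda|=N$, the vectors $\pi(\lambda)g$ form a basis. Given a phase-homogeneous $h$, we may therefore define $F(x)$ by (2) for $U\in\pi(\Lambda)$. Replacing $U$ by $zU$ with $z\in Z$ multiplies both sides by $\bar z$, so (2) holds on all of $G$. Thus $F_g=h$, and for $U,V\in G$,

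$$\langle F(Vx),VUg\rangle=h(U^{-1}x)=\langle VF(x),VUg\rangle .$$

For fixed $V$ the vectors $VUg$ span $\mathbb C^N$, so $F(Vx)=VF(x)$. $\square$

## 3. Approximation of Equivariant Maps

### 3.1. The Main Theorem

Fix an integer $s$, and let $v_n=\omega_0^{sn^2}$ for $n\in\mathbb Z$. Since $2kn-k^2=n^2-(n-k)^2$, the definition of $\rho_k$ reads

$$(\rho_kx)_n=\frac{v_n}{v_{n-k}}\,x_{n-k}. \tag{3}$$

Also $v_{n+N}=(-1)^{Ns}v_n$, so $v\in\mathbb C^N$ when $Ns$ is even.

**Theorem 4.** *Let $Ns$ be even, and let $\sigma$ be shallow universal with $\sigma(\omega_0t)=\omega_0\sigma(t)$. Then $\rho_kv=v$ for all $k$. The networks in $\mathcal N(v)$ are $(\rho,\Lambda_s)$-equivariant and approximate every continuous $(\rho,\Lambda_s)$-equivariant map $F$.*

**Proof.** By (3), we have $\rho_k\rho_m=\rho_{k+m}$ and $\rho_kv=v$. Moreover, $\rho_k$ commutes with $\sigma$, because $v_n/v_{n-k}$ is a power of $\omega_0$. Hence $\rho_k\sigma(Ax+bv)=\sigma(A\rho_kx+bv)$ for $A\in\mathcal A$ and $b\in\mathbb C$, so every network in $\mathcal N(v)$ is equivariant.

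Fix $\varepsilon>0$ and a polydisc $K=\{x:\max_n|x_n|\le r\}$. The forms $x\mapsto(\rho_kx)_0$, $0\le k<N$, are nonzero multiples of the $N$ coordinates, so every linear form is $x\mapsto(Ax)_0$ for some $A\in\mathcal A$. As $v_0=1$, every scalar network is therefore the zeroth coordinate of a network in $\mathcal N(v)$. By shallow universality, choose $\Psi\in\mathcal N(v)$ so that $E=F-\Psi$ satisfies $|E(x)_0|<\varepsilon$ on $K$. Since $E$ is equivariant and $\rho_kK=K$,

$$|E(x)_{-k}|=|(\rho_kE(x))_0|=|E(\rho_kx)_0|<\varepsilon \tag{4}$$

for all $x\in K$ and all $k$. $\square$

### 3.2. The Remaining Cases

In the other cases, equivariance includes commuting with certain scalars. We enforce this by averaging over those scalars, as in Section 2.1 of [2].

**Theorem 5.** *Let $\sigma$ be shallow universal, and let $F:\mathbb C^N\to\mathbb C^N$ be continuous.*

*(a) Suppose that $Ns$ is odd, $\sigma(\omega_0t)=\omega_0\sigma(t)$, and $F$ is $(\rho,\Lambda_s)$-equivariant. Then $F$ is approximated by $(\rho,\Lambda_s)$-equivariant networks in $\mathcal N(u)$, where $u_n=(-1)^nv_n$.*

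*(b) For any $N$ and $s$, if $F$ is $\Lambda_s$-equivariant, then it is approximated by $\Lambda_s$-equivariant networks in $\mathcal N(\mathbf 1)$.*

**Proof.** (a) Here $\rho_N=-I$. So a map commutes with all $\rho_k$ if and only if it is odd and commutes with all $(-1)^k\rho_k$. Replacing $s$ by the even integer $s+N$ leaves $\mathcal A$ unchanged, and turns $\rho_k$ into $(-1)^k\rho_k$ and $v$ into $u$. Theorem 4 therefore approximates $F$ by networks $\Psi\in\mathcal N(u)$ commuting with all $(-1)^k\rho_k$. The odd part $\frac12(\Psi(x)-\Psi(-x))$ lies in $\mathcal N(u)$ and commutes with all $\rho_k$. Since $F$ is odd, its error on a polydisc is no larger than that of $\Psi$.

(b) For $\Lambda_s$, the group $Z$ of Section 2.1 is generated by $\omega^s$. The choice of $\Psi$ in the proof of Theorem 4 used only shallow universality and $v_0=1$. Hence there is $\Psi(x)=\sum_jc_j\sigma(A_jx+b_j\mathbf 1)$ in $\mathcal N(\mathbf 1)$ with $|F(x)_0-\Psi(x)_0|<\varepsilon$ on $K$. Put

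$$\widetilde\Psi(x)=\frac1{|Z|}\sum_{z\in Z}\bar z\,\Psi(zx)=\sum_jc_j\sigma_j(A_jx),\qquad \sigma_j(t):=\frac1{|Z|}\sum_{z\in Z}\bar z\,\sigma(zt+b_j).$$

Then $\widetilde\Psi\in\mathcal N(\mathbf 1)$. It satisfies the same bound, because $\bar zF(zx)=F(x)$ and $zK=K$.

We have $\sigma_j(zt)=z\sigma_j(t)$ for $z\in Z$, and the nonzero entries of $\pi_k$ lie in $Z$. Thus $\pi_k$ commutes with $\sigma_j$. Being a multiple of $\rho_k$, it also commutes with $A_j$. So $\widetilde\Psi$ is $\Lambda_s$-equivariant, and (4) applies to $E=F-\widetilde\Psi$ with $\pi_k$ in place of $\rho_k$. $\square$

## 4. Discussion

The proof of Theorem 4 loses nothing in width or accuracy. By (4), the best error for $F$ on a polydisc, in the maximum norm and with $J$ terms, equals the best error for $x\mapsto F(x)_0$ by scalar networks with $J$ neurons. This is the time-frequency form of the transference principle in [4].

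The groups $\Lambda_s$ are the only subgroups $\Lambda$ of order $N$ for which weights in $\operatorname{span}\pi(\Lambda)$ can suffice. Any other such subgroup contains no element $(-1,\ell)$, so the zeroth coordinate of every network is independent of $x_1$. The equivariant map $x\mapsto\|x\|_2^2\,x$ then cannot be approximated.

## Appendix A. The Exact Range of the Published Statement

The discrepancy with [9] has two sources. When $Ns$ is odd, $\rho_N=-I$, so $\rho$ is not a representation of $\Lambda_s$. Also, a nonlinear map that commutes with an operator need not commute with a scalar multiple of it.

Let $0\le s<N$, let $\sigma$ be as in Theorem 4, and let $u\in\mathbb C^N$ be any vector fixed by all $\rho_k$. The first paragraph of the proof of Theorem 4 shows, for either parity of $Ns$, that all networks in $\mathcal N(u)$ are $(\rho,\Lambda_s)$-equivariant. This is the first row of the table. The other rows follow from Theorem 4 and the next proposition.

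**Proposition A1.** *Let $d$ be the order of $\omega_0^s$.*

*(a) If $Ns$ is odd, some continuous $(\rho,\Lambda_s)$-equivariant map is not a pointwise limit of networks in $\mathcal N(u)$.*

*(b) If $d$ is odd, then $s$ is even and every $\Lambda_s$-equivariant map is $(\rho,\Lambda_s)$-equivariant. If $d$ is even, some continuous $\Lambda_s$-equivariant map is not a pointwise limit of networks in $\mathcal N(u)$.*

*(c) All networks in $\mathcal N(u)$ are $\Lambda_s$-equivariant if and only if $s=0$ or $u=0$.*

**Proof.** (a) Since $\rho_N=-I$, we have $u=0$. All networks, and hence all their limits, then commute with $\omega_0I$. The map $F(x)_n=v_n^{-2}x_n^3$ is well defined because $v_n^2$ is $N$-periodic, and it commutes with every $\rho_k$ by (3). However, $F(\omega_0x)=\omega_0^3F(x)$, and $\omega_0^3\ne\omega_0$ because $N>s\ge1$.

(b) If $d$ is odd, then $d\mid 2N$ gives $d\mid N$, so $(-1)^s=\omega_0^{sN}=1$. Moreover, $\omega_0^s=(\omega^s)^{(d+1)/2}\in Z$, so every $\rho_k$ lies in $G$.

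If $d=2m$, then $\omega^{sm}=1$ and $\omega_0^{sm}=-1$. The map $F(x)_n=x_n^{m+1}$ therefore commutes with every $\pi_k$, whereas

$$F(\rho_1x)=\omega_0^{-s(m+1)}\pi_1F(x)=-\rho_1F(x).$$

Every limit of networks in $\mathcal N(u)$ commutes with $\rho_1$, so $F$ is not such a limit.

(c) If $s=0$, then $\pi_k=\rho_k$. If $u=0$, the networks commute with $\omega_0I$ and $\rho_k$, hence with $\pi_k$. Otherwise, since $\sigma\not\equiv0$, we can choose $b$ with $y=\sigma(bu)\ne0$. Then $\pi_1y=\omega_0^s\rho_1y=\omega_0^sy\neq y$, so the constant network $y$ is not $\Lambda_s$-equivariant. $\square$

**Example A1.** Take $N=4$ and $s=1$, as in Example 1 of [9]. The map $x\mapsto(x_n^5)_n$ is $\Lambda_1$-equivariant but cannot be approximated by networks in $\mathcal N(v)$. By Theorem 5(b), it can be approximated by networks in $\mathcal N(\mathbf 1)$.

**Remark A1.** Activation functions as in Theorem 4 exist, so the counterexamples are not vacuous. Voigtlaender [10] proved that a continuous $\sigma:\mathbb C\to\mathbb C$ is shallow universal unless it is smooth and annihilated by a power of the Laplacian. Thus $\sigma(t)=t|t|$ is an example. None of the proofs above uses this result.
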